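# The spectra of the hidden chains of a hidden Markov model

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning bounds for hidden Markov models are often computed from the eigenvalues of a hidden chain, although the observed process does not determine that chain. We ask which multisets occur as the nonzero spectrum of a finite, irreducible, aperiodic hidden chain of a given process. Suppose that, for one such chain, some initial state and some string of observations leave every state possible. This holds if the transition matrix has a positive row, or if the emission laws have a common part. We prove that a multiset then occurs if and only if it contains the visible spectrum of the process and satisfies the Boyle–Handelman conditions. In particular, a finitely dependent model of this kind has a finitely dependent finite hidden chain.

Without the assumption, a hidden spectrum can still be enlarged, subject to conditions on traces, but new obstructions appear. Given a finite bipartite graph labelled by distinct nonzero reals whose absolute values sum to less than one, we construct a one-dependent model whose hidden spectra are exactly the Boyle–Handelman multisets containing the labels of a vertex cover.

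## 1. Introduction

Hidden Markov models are a main source of dependent samples in learning theory, because the observations inherit geometric β-mixing from the hidden chain (Vidyasagar, 2003). Zou et al. (2011) used this inheritance to apply their bounds for Tikhonov regularization to hidden Markov samples. If $\beta(k)\le\mu\alpha^k$, their effective number of observations is about $(m\ln(1/\alpha)/8)^{1/2}$ for a sample of size $m$. For a finite hidden chain, $\alpha$ is read from the eigenvalues of the transition matrix. However, one process has infinitely many hidden chains. It is therefore natural to ask what the law of the observations says about these eigenvalues: *which spectra can the hidden chains of a given process have?*

The representation of a process by a Markov chain has a long history. For example, Gilbert (1959) studied the non-uniqueness of the hidden chain. Heller (1965) characterized functions of finite chains by the existence of an invariant polyhedral cone (see also Boyle and Petersen, 2011). This theory shows that every hidden chain has the eigenvalues of the minimal linear representation of the process, which we call *visible*. It is well known in positive realization theory that further eigenvalues may be needed (Benvenuti and Farina, 2004), and Fanizza et al. (2022) used eigenvalue restrictions to bound the number of hidden states from below. Berbee and Bradley (1984) constructed a process with a very strong mixing property that is not a function of a Harris chain. Burton et al. (1993) found a one-dependent hidden Markov model that is not a block factor. Schramm proved that no finitely dependent proper colouring is a function of a finite chain (see Holroyd and Liggett, 2016).

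The closest result concerns the case without observations. Boyle and Handelman (1991) characterized the nonzero spectra of primitive real matrices, and Kim et al. (2000) treated integer matrices by means of polynomial matrices and power series. We know of no corresponding characterization with a prescribed observed process.

In this paper we obtain three results. First, we prove a general theorem on changing the spectrum of a hidden chain without changing the observed law. It settles the question when the observed process is itself a finite, irreducible, aperiodic Markov chain. Second, under a positivity condition on one hidden chain (Assumption 1), we show that the visible eigenvalues and the Boyle–Handelman conditions are the only restrictions. Third, we determine all hidden spectra for a family of one-dependent models that violate this condition. In these models no single eigenvalue other than 1 is forced, but every hidden chain must have at least one eigenvalue from each of certain prescribed pairs.

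Section 2 contains the definitions. Section 3 proves the general theorem, Section 4 gives the two characterizations, and Section 5 concludes the paper.

## 2. Preliminaries

Let $Z=\{z_t\}_{t\in\mathbb Z}$ be a stationary process with values in a measurable space $\mathcal Z$. Matrices act on row vectors from the right. We write $e_i$ for the $i$th unit row, $\mathbf 1$ for the column of ones, and $\|\cdot\|$ for the largest absolute value of an entry. Absolute values and inequalities of matrices are entrywise. Inclusions of multisets respect multiplicity.

**Definition 1.** The coefficient $\beta(k)$ is the total variation distance between the joint law of $\{z_t\}_{t\le0}$ and $\{z_t\}_{t\ge k}$ and the product of their laws. The *mixing rate* is $\alpha(Z)=\limsup_k\beta(k)^{1/k}$. The process is *finitely dependent* if $\beta(k)=0$ for some $k$, and *one-dependent* if $\beta(2)=0$.

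**Definition 2.** A *hidden chain* of $Z$ is a stationary finite Markov chain $X$ with a primitive (irreducible and aperiodic) transition matrix $P$, together with probability measures $Q_j$ on $\mathcal Z$, such that conditionally independent draws from the $Q_{X_t}$ have the law of $Z$. If one exists, $Z$ is a *hidden Markov model*. The multiset of nonzero eigenvalues of $P$ is a *hidden spectrum* of $Z$, and $\mathcal S(Z)$ is the set of all hidden spectra.

We will use the following standard fact. A stochastic matrix with a strictly positive stationary vector is primitive if 1 is a simple eigenvalue and no other eigenvalue has modulus one.

Let $\nu$ be the law of $(z_1,z_2,\dots)$. For a finite signed measure $v$ on $\mathcal Z^{\mathbb N}$ and a measurable $E\subset\mathcal Z$, put $vT(E)=v(E\times\cdot)$, and let $T=T(\mathcal Z)$.

**Definition 3.** Let $V$ be the real span of the measures $\nu T(E_1)\cdots T(E_k)$, $k\ge0$. The *visible spectrum* $\Lambda(Z)$ of a hidden Markov model is the multiset of nonzero eigenvalues of $T$ on $V$.

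Given a hidden chain with stationary vector $\pi$, let $\nu_j$ be the law of $(z_1,z_2,\dots)$ given $X_1=j$. Then
$$\nu=\sum_j\pi_j\nu_j,\qquad \nu_jT(E)=Q_j(E)\sum_kP(j,k)\nu_k. \tag{1}$$
Thus $V$ lies in the span of the $\nu_j$ and has finite dimension. On that span, $T^k$ converges to the projection $T_\infty:v\mapsto v(\mathcal Z^{\mathbb N})\nu$. The next lemma collects standard consequences.

**Lemma 1.** *Let $Z$ be a hidden Markov model.*

(i) *Every hidden spectrum contains $\Lambda(Z)$.*

(ii) *The rate $\alpha(Z)$ is the largest modulus in $\Lambda(Z)\setminus\{1\}$, or zero if this is empty. The process is finitely dependent if and only if $\Lambda(Z)=\{1\}$.*

(iii) *If $Z$ is itself a finite primitive Markov chain, then $\Lambda(Z)$ is the nonzero spectrum of its transition matrix.*

**Proof.** By (1), the map $x\mapsto\sum x_j\nu_j$ intertwines $P$ and $T$, and its image contains the invariant space $V$. This proves (i).

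Let $\hat\nu=\sum_j\mathrm{Prob}\{X_1=j\mid z_t,\,t\le0\}\,\nu_j$. The integrals of $\hat\nu$ over past rectangles are the measures that span $V$. Hence a linear functional vanishes on $V$ exactly when it vanishes almost surely at $\hat\nu$. So $\hat\nu\in V$ almost surely, and $Y\mapsto\mathbb E\|\hat\nu Y\|_{\rm TV}$ is a norm on the operators on $V$. For $k\ge2$, the norm of $T^{k-1}-T_\infty=(T-T_\infty)^{k-1}$ is $\beta(k)$. This proves (ii).

In case (iii), take $X=Z$. The $\nu_j$ are linearly independent, and $V$ contains every $\nu T(\{j\})=\pi_j\nu_jT$. Thus $V$ contains the image of $T$ on their span, which carries all the nonzero eigenvalues. □

For a finite multiset $\Lambda$ of nonzero complex numbers, put $d_\Lambda(\zeta)=\prod_{\lambda\in\Lambda}(1-\lambda\zeta)$ and $t_k(\Lambda)=\sum_{\lambda\in\Lambda}\lambda^k$. For $f$ holomorphic near zero with $f(0)=1$, define $t_k(f)$ by
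$$-\zeta f'(\zeta)/f(\zeta)=\sum_{k\ge1}t_k(f)\zeta^k.$$
These numbers determine $f$, and $t_k(d_\Lambda)=t_k(\Lambda)$.

**Definition 4.** The multiset $\Lambda$ is *admissible* if it satisfies the Boyle–Handelman conditions:

(a) $d_\Lambda$ has real coefficients;

(b) 1 occurs once in $\Lambda$, and all other elements have modulus less than one;

(c) $t_k(\Lambda)\ge0$ for all $k\ge1$, and $t_k(\Lambda)>0$ implies $t_{jk}(\Lambda)>0$ for all $j\ge1$.

Finally we state the positivity condition. Given a hidden chain, put $\varrho=\sum_jQ_j$ and $q_j=dQ_j/d\varrho$. Partition $\mathcal Z$ according to the set $\{j:q_j(y)>0\}$ of states that can emit $y$. The parts of positive $\varrho$-measure are called *cells*.

**Assumption 1.** For some hidden chain of $Z$ there are a state $i$ and cells $B_1,\dots,B_r$, $r\ge1$, such that
$$\mathrm{Prob}\{z_1\in B_1,\dots,z_r\in B_r,\ X_{r+1}=j\mid X_1=i\}>0\quad\text{for every state }j.$$

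**Remark 1.** (i) Assumption 1 holds, with arbitrary emission laws, if $P$ has one strictly positive row.

(ii) It holds for every primitive $P$ if all the $Q_j$ dominate a common nonzero measure. Examples are nondegenerate Gaussian emissions, and finite alphabets with one symbol that every state can emit.

## 3. Changing the spectrum of a hidden chain

Assumption 1 is not used in this section. It is convenient to attach the emissions to transitions.

**Definition 5.** A *realization* of $Z$ consists of a finite set $A$, probability measures $Q_a$ on $\mathcal Z$, and nonnegative $n\times n$ matrices $M_a$, $a\in A$. We require that $P=\sum_aM_a$ be primitive and stochastic, and that
$$\mathrm{Prob}\{z_1\in E_1,\dots,z_k\in E_k\}=\pi M(E_1)\cdots M(E_k)\mathbf 1, \tag{2}$$
where $\pi$ is the stationary vector of $P$ and $M(E)=\sum_aQ_a(E)M_a$. For $w\in A^\ell$, write $M_w=M_{w_1}\cdots M_{w_\ell}$.

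A subspace $\mathcal N\subset\mathbb R^n$ is *free* if it has the following two properties.

(F1) $\mathcal N\mathbf 1=0$, and $\mathcal NM(E)\subset\mathcal N$ for every $E$.

(F2) There are $C$ and $\ell_0$ such that, for every $\ell\ge\ell_0$, state $i$ and $x\in\mathcal N$, one can write
$$x=\sum_{w\in A^\ell}x_w,\qquad x_w\in\mathcal N,\qquad |x_w|\le C\|x\|\,e_iM_w.$$

By linearity, it suffices to check (F2) on a finite spanning set. The zero subspace is always free. A hidden chain gives a realization with the same $P$: let $A$ be the state space, and obtain $M_a$ from $P$ by setting all rows except row $a$ to zero.

We need four lemmas.

**Lemma 2** (Boyle and Handelman, 1991). *A multiset is the nonzero spectrum of a primitive stochastic matrix if and only if it is admissible.*

Their theorem is stated for primitive real matrices. Such a matrix with spectral radius one is diagonally similar to a stochastic matrix.

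The next lemma is an instance of the classical factorization of holomorphic matrices into elementary ones. For $r>0$, let $\mathcal O_r$ be the ring of real power series with radius of convergence greater than $r$.

**Lemma 3.** *Let $L$ be a square matrix over $\mathcal O_r$ whose determinant is a polynomial $h$ with no zero in $|\zeta|\le r$. There are real polynomial matrices $L_j$ such that $\det L_j=h$, $L-L_j=O(\zeta^{j+1})$, and $L_j\to L$ uniformly on $|\zeta|\le r$.*

**Proof.** The ring $\mathcal O_r$ is Euclidean, the size of $g\ne0$ being its number of zeros in $|\zeta|\le r$, counted with multiplicity. Indeed, the Hermite interpolation polynomial of $f$ at these zeros is real, is congruent to $f$ modulo $g$, and is zero or has smaller size than $g$.

Since $h$ is a unit, it follows that $L$ is $\mathrm{diag}(h,1,\dots,1)$ times a finite product of matrices $I+f\,e_a^{\mathsf T}e_b$ with $a\ne b$ and $f\in\mathcal O_r$. Replace each $f$ by its Taylor polynomial of degree $j$. □

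The third lemma inserts signed perturbations at nonoverlapping random markers. The expansion over marked occurrences follows the idea of Goulden and Jackson (1979).

**Lemma 4.** *Consider a realization of $Z$ and a subspace $\mathcal N$ satisfying* (F1). *Let $0<\theta<1/2$ and $\kappa_\ell=\theta^2(1-2\theta)^{\ell-2}$. For $2\le\ell\le D$ and $w\in A^\ell$, let $\Delta_w$ be a matrix with rows in $\mathcal N$, and put $K_\ell=\sum_{w\in A^\ell}\Delta_w$. Suppose that*
$$|\Delta_w|\le\kappa_\ell M_w,\qquad \pi K_\ell=0,\qquad \det\Big(I-\zeta P-\sum_{\ell=2}^D\zeta^\ell K_\ell\Big)=d_\Lambda(\zeta),$$
*where $\Lambda$ is admissible. Then $\Lambda\in\mathcal S(Z)$.*

**Proof.** Let $\omega_t$ be i.i.d. with values $\langle\,,\ \circ\,,\ \rangle$ of probabilities $\theta,\ 1-2\theta,\ \theta$. A *marker* is an interval of length $\ell\in[2,D]$ on which $\omega$ reads $\langle\,\circ^{\ell-2}\,\rangle$. Distinct markers are disjoint. Partition $\mathbb Z$ into *blocks*, namely the markers and the remaining single times.

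Put $M'_a=M_a$ for $a\in A$, and $M'_w=M_w+\Delta_w/\kappa_\ell$ for $w\in A^\ell$, $2\le\ell\le D$. These matrices are nonnegative. For each length, their sum is stochastic and preserves $\pi$. Given $\omega$, we can therefore attach a triple $(i,w,j)$ to each block so that:

- $i$ has law $\pi$ and equals the final state $j$ of the preceding block;
- given the earlier triples, $(w,j)$ has probability $M'_w(i,j)$, where $w$ has the length of the block.

Let $X'_t$ consist of $(\omega_{t-D},\dots,\omega_{t+D})$ and the triple of the block containing $t$. This is a stationary finite Markov chain: a step appends an independent symbol to the window and, if a block begins, draws its triple. We keep only the states of positive probability and call the transition matrix $P'$. The state emits from $Q_a$, where $a$ is the letter of $w$ at time $t$.

Condition on $\omega$ and consider a rectangle of observations on consecutive whole blocks. Its probability is the right side of (2), with a matrix whose rows lie in $\mathcal N$ added to the factor belonging to each marker. Expand the product. Every term containing an added matrix vanishes, by (F1) applied to the last such matrix. Thus the observations have the law of $Z$.

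It remains to find the spectrum. For $k>2D+1$, closed paths of $X'$ of length $k$ correspond to configurations of $\omega$ and of compatible triples on the cycle $\mathbb Z/k\mathbb Z$. Hence $\operatorname{tr}P'^k$ is the expected trace of the cyclic product that has a factor $P^\ell+K_\ell/\kappa_\ell$ for each marker and a factor $P$ for each other time, where $\omega$ is i.i.d. on the cycle.

Expand this product according to the markers at which $K_\ell/\kappa_\ell$ is chosen. A given family of disjoint arcs with lengths in $[2,D]$ consists of markers with probability $\prod\kappa_\ell$, which cancels the denominators. So $\operatorname{tr}P'^k$ is the sum, over all partitions of the cycle into arcs of length at most $D$, of the trace of the corresponding product of matrices $H_1=P$ and $H_\ell=K_\ell$.

Put $H(\zeta)=\sum_\ell H_\ell\zeta^\ell$. An arc of length $\ell$ containing zero has $\ell$ possible positions. Therefore
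$$\operatorname{tr}P'^k=[\zeta^k]\operatorname{tr}\big(\zeta H'(\zeta)(I-H(\zeta))^{-1}\big)=t_k\big(\det(I-H)\big)=t_k(\Lambda).$$
Two finite multisets of nonzero numbers with the same power sums for all large $k$ coincide. Thus $P'$ has nonzero spectrum $\Lambda$, and in particular it is primitive. □

**Lemma 5.** *Let $\mathcal N$ be free for a realization $\{M_a\}$, and let $W$ be a primitive stochastic $d\times d$ matrix. Then $\{M_a\otimes W\}$ is a realization of $Z$, and*
$$\widetilde{\mathcal N}=\mathcal N\otimes\mathbb R^d+\mathbb R^n\otimes\{y:y\mathbf 1=0\}$$
*is free for it. The action of $P\otimes W$ modulo $\widetilde{\mathcal N}$ is isomorphic to that of $P$ modulo $\mathcal N$.*

**Proof.** Primitivity, (2) and (F1) are immediate. The isomorphism is induced by $x\otimes y\mapsto(y\mathbf 1)x$.

For (F2), fix a state $(i,b)$. For large $\ell$, all entries of $P^\ell$ and $W^\ell$ exceed a fixed positive constant. If $x\in\mathcal N$, decompose $x\otimes y$ into the vectors $x_w\otimes y$. If $y\mathbf 1=0$, decompose $e_j\otimes y$ into the vectors
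$$\frac{M_w(i,j)}{P^\ell(i,j)}\,e_j\otimes y.$$
In both cases the terms lie in $\widetilde{\mathcal N}$ and are bounded in absolute value by a constant times $e_iM_w\otimes e_bW^\ell$. □

We now show that the eigenvalues on a free subspace can be replaced by others.

**Theorem 1.** *Let $\mathcal N$ be free for a realization of $Z$, and let $\Lambda_0$ be the nonzero spectrum of $P$ on $\mathbb R^n/\mathcal N$. Let $\Lambda\supset\Lambda_0$ be admissible, and suppose that $t_k(\Lambda)=0$ whenever $\operatorname{tr}P^k=0$. Then $\Lambda\in\mathcal S(Z)$.*

**Proof.** Apply Lemma 5 with the $2\times2$ matrix whose entries are all $1/2$. This changes neither the traces nor $\Lambda_0$, so we may assume $\mathcal N\ne0$.

Write $t_k=t_k(\Lambda)$ and $s_k=\operatorname{tr}P^k$. Put $c_k=t_k/s_k$, with $c_k=0$ if $s_k=0$. Then $c_ks_k=t_k$, and $c_k>0$ exactly when $t_k>0$. Both $s_k$ and $t_k$ tend to one exponentially fast. Also $1\in\Lambda_0$, because $\mathcal N\mathbf 1=0$. Hence there is $R>1$ such that $c_k-1=O(R^{-k})$ and the polynomial $h=d_\Lambda/d_{\Lambda_0}$ has no zero in $|\zeta|\le R$.

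Fix $1<r<r_1<R$ and $\theta>0$ with $(1-2\theta)r>1$. Then
$$\kappa_\ell\ge\theta^2r^{-\ell}. \tag{3}$$

*Step 1: an auxiliary chain corrects the first $N$ traces.* The function
$$f(\zeta)=\exp\Big(-\sum_{k\ge1}(c_k-1)\zeta^k/k\Big)$$
is holomorphic and has no zero in $|\zeta|<R$. Let $f_N$ be its Taylor polynomial of degree $N$, and put $b_k=1+t_k(f_N)$. For large $N$, the polynomial $f_N$ has no zero in $|\zeta|\le r_1$, and $f_N'/f_N\to f'/f$ uniformly there. By Cauchy's estimate,
$$b_k=c_k\quad(k\le N),\qquad |b_k-c_k|\le\varepsilon_Nr_1^{-k}\quad(k>N), \tag{4}$$
where $\varepsilon_N\to0$.

For large $N$ we thus have $b_k\ge1/2$ and $t_k>0$ for all $k>N$. So every $b_k$ is nonnegative, and is positive exactly when $t_k$ is. The reciprocal zeros of $(1-\zeta)f_N(\zeta)$ therefore form an admissible multiset. Lemma 2 gives a primitive stochastic matrix $W$ with $\operatorname{tr}W^k=b_k$ for all $k$.

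*Step 2: a small holomorphic perturbation corrects the other traces.* Put
$$g(\zeta)=\exp\Big(-\sum_{k>N}\Big(\frac{t_k}{b_k}-s_k\Big)\frac{\zeta^k}{k}\Big).$$
By (4), $|t_k/b_k-s_k|\le2n\varepsilon_Nr_1^{-k}$ for $k>N$. Hence $g$ is holomorphic in $|\zeta|<r_1$, and $g\to1$ uniformly on $|\zeta|\le r$ as $N\to\infty$.

Independently of $N$, choose a complement $\mathcal N'$ of $\mathcal N$ containing $\pi$, and a rank-one idempotent $\Theta$ that vanishes on $\mathcal N'$ and has range in $\mathcal N$. Define
$$K(\zeta)=(1-g(\zeta))\,\Theta\,(I-\zeta P)=\sum_{\ell>N}K_\ell\zeta^\ell.$$
Each $K_\ell$ vanishes on $\mathcal N'$ and has rows in $\mathcal N$. Moreover, $\sup_\ell r^\ell\|K_\ell\|\to0$ as $N\to\infty$. Apply (F2) to each row and use (3). We can then fix $N$ so large that, for every $\ell>N$,
$$K_\ell=\sum_{w\in A^\ell}\Delta_w,\qquad |\Delta_w|\le\tfrac12\kappa_\ell M_w, \tag{5}$$
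with the rows of $\Delta_w$ in $\mathcal N$. This uses only the constants of the original realization, which do not depend on $W$.

Since $I-\zeta P-K=(I+(g-1)\Theta)(I-\zeta P)$, its determinant is $\phi=g\det(I-\zeta P)$. Thus $t_k(\phi)=s_k$ for $k\le N$, and $t_k(\phi)=t_k/b_k$ for $k>N$. Now consider
$$\widetilde L(\zeta)=I-\zeta P\otimes W-\sum_{\ell>N}\zeta^\ell K_\ell\otimes W^\ell,$$
which is a matrix over $\mathcal O_r$. Triangularizing $W$ gives $\det\widetilde L(\zeta)=\prod_\lambda\phi(\lambda\zeta)$, the product being over the eigenvalues of $W$ with multiplicity. Hence $t_k(\det\widetilde L)=t_k(\phi)b_k=t_k$ for every $k$, that is,
$$\det\widetilde L=d_\Lambda.$$

*Step 3: the perturbation is made polynomial.* Let $\pi_W$ be the stationary vector of $W$, and let $\widetilde{\mathcal N}$ be as in Lemma 5. The space $\mathcal N'\otimes\pi_W$ is a complement of $\widetilde{\mathcal N}$ containing $\pi\otimes\pi_W$, and every $K_\ell\otimes W^\ell$ vanishes on it.

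The coefficients of $\widetilde L$ preserve $\widetilde{\mathcal N}$, and the induced determinant on the quotient is $d_{\Lambda_0}$. So the restriction $L$ of $\widetilde L$ to $\widetilde{\mathcal N}$ has determinant $h$. Take $L_j$ from Lemma 3, write
$$L-L_j=\sum_{\ell>j}K'_\ell\zeta^\ell,$$
and extend each $K'_\ell$ by zero on $\mathcal N'\otimes\pi_W$.

As $j\to\infty$ we have $\sup_\ell r^\ell\|K'_\ell\|\to0$. Since $W$ is now fixed and $\widetilde{\mathcal N}$ is free, for large $j$ we can write
$$K'_\ell=\sum_{w\in A^\ell}\Delta'_w,\qquad |\Delta'_w|\le\tfrac12\kappa_\ell M_w\otimes W^\ell, \tag{6}$$
with rows in $\widetilde{\mathcal N}$. For the shorter words not covered by (5) or (6), set the corresponding matrices to zero.

The matrix $\widetilde L-\sum K'_\ell\zeta^\ell$ acts as $L_j$ on $\widetilde{\mathcal N}$ and as $I-\zeta P\otimes W$ on the complement. It is therefore a polynomial, of degree at most some $D\ge2$, and its determinant is $h\,d_{\Lambda_0}=d_\Lambda$. By (5) and (6), Lemma 4 applies to the realization $\{M_a\otimes W\}$ with the perturbations $\Delta_w\otimes W^\ell+\Delta'_w$, $2\le\ell\le D$. Hence $\Lambda\in\mathcal S(Z)$. □

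The case $\mathcal N=0$ gives a statement about every hidden Markov model.

**Corollary 1.** *Let $\Lambda_0\in\mathcal S(Z)$, and let $\Lambda\supset\Lambda_0$ be admissible. If $t_k(\Lambda)=0$ whenever $t_k(\Lambda_0)=0$, then $\Lambda\in\mathcal S(Z)$.*

**Corollary 2.** *Let $Z$ be a finite Markov chain with primitive transition matrix $P$. Then $\Lambda\in\mathcal S(Z)$ if and only if $\Lambda$ is admissible, contains the nonzero spectrum of $P$, and satisfies $t_k(\Lambda)=0$ whenever $\operatorname{tr}P^k=0$.*

**Proof.** Sufficiency is Corollary 1. The first two conditions are necessary by Lemmas 1 and 2. If a hidden spectrum has $t_k(\Lambda)>0$, its chain has a closed path of length $k$. Choosing a symbol that each state of the path can emit gives a closed path of $Z$, so $\operatorname{tr}P^k>0$. □

## 4. Determining the hidden spectra

To apply Theorem 1 under Assumption 1, we construct a realization in which all the invisible eigenvalues lie on a free subspace. The starting point is the cone of Heller (1965). We use one state for each of its nonzero faces.

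**Theorem 2.** *Let $Z$ be a hidden Markov model satisfying Assumption 1. Then*
$$\mathcal S(Z)=\{\Lambda:\ \Lambda\text{ is admissible and }\Lambda\supset\Lambda(Z)\}.$$

**Proof.** Necessity follows from Lemmas 1 and 2. For sufficiency, take the hidden chain of Assumption 1, and denote its transition matrix by $P_0$.

*Step 1: the cone.* Let $\mathcal C_0$ be the cone generated by the $\nu_j$, and put $\mathcal C=V\cap\mathcal C_0$. This is a pointed polyhedral cone, invariant under every $T(E)$. A point of $V$ that is a strictly positive combination of the $\nu_j$ is interior to $\mathcal C$ in $V$. This applies to $\nu$, so $\mathcal C$ spans $V$.

For a cell $B$, let $\varrho_B$ be the measure on $B$ with $\varrho$-density $\min\{q_j:Q_j(B)>0\}$. It is nonzero. Put
$$T'(E)=T(E)-\sum_B\varrho_B(E)\,T(B).$$
Since $Q_j(E\cap B)\ge\varrho_B(E)Q_j(B)$, formula (1) shows that $T'(E)$ preserves $\mathcal C_0$. It also preserves $V$, and hence $\mathcal C$.

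*Step 2: the matrices.* For every nonzero face $F$ of $\mathcal C$, including $\mathcal C$ itself, choose a probability measure $v_F$ in its relative interior. A point in the relative interior of a face $F'$ is a strictly positive combination of the $v_G$ with $G\subset F'$. So for each cell $B$ there is a nonnegative matrix $J_B$ with
$$v_FT(B)=\sum_GJ_B(F,G)\,v_G,$$
such that $J_B(F,G)>0$ for every $G$ contained in the smallest face containing $v_FT(B)$.

The vector measure $E\mapsto v_FT'(E)$ has a density with respect to $\varrho$. This density lies in $\mathcal C$ almost everywhere, because $\mathcal C$ is defined by finitely many linear inequalities. Express it measurably as a nonnegative combination of the $v_G$, using a triangulation of $\mathcal C$ by its extreme rays. We obtain finite measures $\varrho_{FG}$ with
$$v_FT'(E)=\sum_G\varrho_{FG}(E)\,v_G.$$
Define
$$M(E)=\sum_B\varrho_B(E)J_B+\sum_{F,G}\varrho_{FG}(E)\,e_F^{\mathsf T}e_G.$$
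After normalizing the nonzero measures, this has the form $\sum_aQ_a(E)M_a$. In particular, each cell $B$ gives a letter with $M_B=\varrho_B(\mathcal Z)J_B$.

The map $\Phi(x)=\sum x_Fv_F$ is onto $V$ and satisfies
$$\Phi(xM(E))=\Phi(x)T(E),\qquad x\mathbf 1=\Phi(x)(\mathcal Z^{\mathbb N}). \tag{7}$$
Hence $P=M(\mathcal Z)$ is stochastic.

*Step 3: primitivity.* Fix a nonzero face $F_0$. By irreducibility of $P_0$ and Assumption 1, there are cells $B_1,\dots,B_k$, $k\ge1$, such that $v_{F_0}T(B_1)\cdots T(B_k)$ is a strictly positive combination of the $\nu_j$. Let $F_t$ be the smallest face containing $v_{F_0}T(B_1)\cdots T(B_t)$. Then $F_k=\mathcal C$.

Two points $v,v'\in\mathcal C$ have the same smallest face exactly when $v-\varepsilon v'$ and $v'-\varepsilon v$ lie in $\mathcal C$ for some $\varepsilon>0$. This relation is preserved by $T(B_t)$. Thus $F_t$ is also the smallest face containing $v_{F_{t-1}}T(B_t)$.

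It follows that $J_{B_t}(F_{t-1},F_t)>0$ for each $t$, and that row $s=F_{k-1}$ of $M_b$, where $b=B_k$, is strictly positive. Every state can therefore be reached from $F_0$. So $P$ is irreducible and has a positive diagonal entry. It is primitive, and all its powers have positive trace.

If $\pi$ is its stationary vector, then $\Phi(\pi)$ is a $T$-invariant probability measure in $V$, so it equals $\nu$. By (7), we have a realization of $Z$.

*Step 4: the kernel is free.* The space $\mathcal N=\ker\Phi$ satisfies (F1) by (7). Choose $c>0$ such that $M_b(s,j)\ge c$ and $P^{\ell-1}(i,s)\ge c$ for all $i,j$ and all large $\ell$. Given $i$ and $x\in\mathcal N$, put
$$x_{ub}=\frac{M_u(i,s)}{P^{\ell-1}(i,s)}\,x\qquad(u\in A^{\ell-1}),$$
and put $x_w=0$ for all other words. These vectors lie in $\mathcal N$, sum to $x$, and satisfy $|x_w|\le c^{-2}\|x\|\,e_iM_w$. Thus (F2) holds.

The nonzero spectrum of $P$ modulo $\mathcal N$ is $\Lambda(Z)$, so Theorem 1 completes the proof. □

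**Corollary 3.** *Under Assumption 1, $Z$ has a hidden chain $X$ with $\alpha(X)=\alpha(Z)$. If $Z$ is finitely dependent, then $X$ can be chosen finitely dependent.*

**Proof.** If $\Lambda(Z)=\{1\}$, take $\Lambda=\{1\}$. Otherwise $0<\alpha(Z)<1$. Since $t_k(\Lambda(Z))\to1$, adjoining sufficiently many copies of $\alpha(Z)$ makes all the power sums positive, and gives an admissible $\Lambda$. Now apply Theorem 2 and Lemma 1. □

We next show what can happen without Assumption 1. A *vertex cover* of a graph is a set of vertices that meets every edge. Our construction uses the relation $\eta+\bar\eta=xy$ modulo 2 that defines the box of Popescu and Rohrlich (1994). It also uses the four-term argument behind the inequality of Clauser et al. (1969).

**Theorem 3.** *Let $G$ be a finite bipartite graph whose vertices $v$ carry distinct nonzero labels $\lambda_v\in(-1,1)$. Suppose that $\sum_v|\lambda_v|<1$, or that $G$ consists of a single edge. Then there is a one-dependent hidden Markov model $Z$ on a finite alphabet such that*
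$$\mathcal S(Z)=\big\{\Lambda:\ \Lambda\text{ is admissible and }\{v:\lambda_v\in\Lambda\}\text{ is a vertex cover of }G\big\}.$$

**Proof.** Let $G^+$ and $G^-$ be the two parts. We write edges as $e=uv$ with $u\in G^+$ and $v\in G^-$. Arithmetic on bits is modulo 2.

*Step 1: construction.* Let $\xi_t=(c_t,(a_t^v)_{v\in G})$ be i.i.d. vectors of bits with $\mathrm{Prob}\{c_t=1\}=q<1$. Given $c_t=0$, the vector $a_t$ is uniform. Given $c_t=1$, its density with respect to the uniform law is
$$1+q^{-1}\sum_v\lambda_v(-1)^{a^v},\qquad\text{where } q>\sum_v|\lambda_v|.$$
If $G$ is a single edge, use instead the density $\prod_v(1+q^{-1}\lambda_v(-1)^{a^v})$, with $q>\max_v|\lambda_v|$.

Define bits by the forward and backward recursions
$$S_t^u=c_tS_{t-1}^u+a_t^u\quad(u\in G^+),\qquad S_{t-1}^v=c_tS_t^v+a_t^v\quad(v\in G^-).$$
Almost surely $c_t=0$ infinitely often in both directions, so the solution is unique. The bit $S_t^u$ is a function of $\xi_{\le t}$, and $S_t^v$ is a function of $\xi_{>t}$. For every vertex $v$, the signs $\sigma_t^v=(-1)^{S_t^v}$ satisfy
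$$\mathbb E[\sigma_0^v\sigma_k^v]=\lambda_v^{|k|}. \tag{8}$$

For each edge $e=uv$ and each time $t$, take an independent fair bit $\eta_t^e$, independent of $\xi$, and put
$$\bar\eta_t^e=\eta_t^e+S_t^uS_t^v. \tag{9}$$
Consider the two pairs
$$(\eta_{t-1}^e+a_t^vS_{t-1}^u,\ \ \eta_t^e)\qquad\text{and}\qquad(\bar\eta_{t-1}^e,\ \ \bar\eta_t^e+a_t^uS_t^v). \tag{10}$$
If $c_t=0$, they are equal, and we let $y_t^e$ be their common value. If $c_t=1$, then
$$S_{t-1}^uS_{t-1}^v+S_t^uS_t^v=a_t^vS_{t-1}^u+a_t^uS_t^v,$$
so the two pairs have the same sum of entries, and we let $y_t^e$ be this sum. The observation is $z_t=(\xi_t,(y_t^e)_e)$.

By the first pair in (10), $z_{\le-1}$ is a function of $\xi_{\le-1}$ and $\eta_{\le-1}$. By the second, $z_{\ge1}$ is a function of $\xi_{\ge1}$ and $\bar\eta_{\ge0}$. Given $\xi$, the bits $\eta_{\le-1}$ and $\bar\eta_{\ge0}$ are independent and fair. Hence $Z$ is one-dependent.

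*Step 2: a vertex cover gives a hidden chain.* Let $U$ be a minimal vertex cover, and assign each edge to an endpoint in $U$. Call the edge *forward* if this endpoint is in $G^+$, and *backward* otherwise. Define:

- $R_t^+$ to consist of $S_t^u$ for $u\in U\cap G^+$ and $\eta_t^e$ for the forward edges;
- $R_t^-$ to consist of $S_t^v$ for $v\in U\cap G^-$ and $\bar\eta_t^e$ for the backward edges;
- $\gamma_t$ to consist of $\xi_t$, the forward bits $\eta_t^e$ and the backward bits $\bar\eta_{t-1}^e$.

The $\gamma_t$ are i.i.d. The variable $R_t^+$ is a function of $\gamma_{\le t}$, and also of $(R_{t-1}^+,\gamma_t)$. The variable $R_{t-1}^-$ is a function of $\gamma_{\ge t}$, and also of $(\gamma_t,R_t^-)$. By (10), $z_t$ is a function of $(R_{t-1}^+,\gamma_t,R_t^-)$.

Put $R_t=(R_t^+,R_t^-)$. Conditioning on $R_0$ leaves $\gamma_{\le0}$ and $\gamma_{\ge1}$ independent. Together with $R_0$, they determine $(R_t,z_t)_{t\le0}$ and $(R_t,z_t)_{t\ge1}$ respectively. So $(R_t,z_t)$ is a stationary Markov chain whose transition probabilities depend only on $R_t$. On the states of positive probability, its transition matrix and that of $R$ have the forms $YY'$ and $Y'Y$. They therefore have the same nonzero spectrum.

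The edge bits in $R$ are i.i.d. and independent of $\xi$, so they do not affect this spectrum. The vector $((S_0^u)_{u\in G^+},(S_1^v)_{v\in G^-})$ is uniform and independent of $\xi_1$. Hence, given $c_1=1$, we have $S_1=S_0+a_1$ with $S_0$ uniform and independent of $a_1$. Given $c_1=0$, the vectors $S_0$ and $S_1$ are independent and uniform.

The vertex bits in $R$ thus perform a random walk on $\{0,1\}^U$. Its eigenvalue at the character indexed by a nonempty set $K\subset U$ is
$$q\,\mathbb E\Big[\prod_{v\in K}(-1)^{a_1^v}\,\Big|\,c_1=1\Big].$$
This equals $\lambda_v$ for $K=\{v\}$ and zero for $|K|\ge2$. (For a single edge, $|U|=1$.) The nonzero spectrum is therefore $\Lambda_U=\{1\}\cup\{\lambda_v:v\in U\}$. In particular the chain is primitive, and $\Lambda_U\in\mathcal S(Z)$.

All power sums of $\Lambda_U$ are positive. By Corollary 1, every admissible multiset containing $\Lambda_U$ belongs to $\mathcal S(Z)$.

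*Step 3: a hidden chain gives a vertex cover.* Let $X$ be any hidden chain, and let $\chi(x)=\sum_kp_kx^k$ be the characteristic polynomial of its transition matrix $P$. Fix an edge $e=uv$. We show that $\chi(\lambda_u)\chi(\lambda_v)=0$.

Reading forward from the last time $t\le0$ with $c_t=0$, the observations $z_{\le0}$ determine $(S_0^u,\eta_0^e)$. Reading backward from the first time $t\ge1$ with $c_t=0$, the observations $z_{\ge1}$ determine $(S_0^v,\bar\eta_0^e)$. These two pairs are therefore independent given $X_0$.

Suppose that, given $X_0=x$, neither $S_0^u$ nor $S_0^v$ is constant. By independence and (9), there are bits $h_0,h_1,h_0',h_1'$ with $h_i+h_j'=ij$ for all $i,j\in\{0,1\}$. Adding the four equations gives $0=1$. Hence
$$\text{each value of }X_0\text{ determines at least one of }\sigma_0^u\text{ and }\sigma_0^v. \tag{11}$$

Put $f=\sum_kp_k\sigma_{-k}^u$ and $g=\sum_kp_k\sigma_k^v$. With $\psi(x)=\mathbb E[\sigma_0^v\mid X_0=x]$, the Cayley–Hamilton theorem gives
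$$\mathbb E[g\mid X_0]=(\chi(P)\psi)(X_0)=0.$$
The reversed chain has the same characteristic polynomial, so also $\mathbb E[f\mid X_0]=0$.

The variables $f\sigma_0^u$ and $g\sigma_0^v$ are functions of $\xi_{\le0}$ and $\xi_{\ge1}$ respectively. They are independent, and they are also conditionally independent given $X_0$. By (8),
$$\chi(\lambda_u)\chi(\lambda_v)=\mathbb E[f\sigma_0^u]\,\mathbb E[g\sigma_0^v]=\mathbb E\Big[\mathbb E[f\sigma_0^u\mid X_0]\ \mathbb E[g\sigma_0^v\mid X_0]\Big].$$
By (11), one of the two conditional expectations vanishes at each state. The right side is therefore zero, as required. □

**Remark 2.** (i) The models of Theorem 3 have visible spectrum $\{1\}$. Since $G^+$ and $G^-$ are both vertex covers, 1 is also the only eigenvalue common to all their hidden chains. Nevertheless, if $G$ has an edge, no finite hidden chain is finitely dependent. Thus Assumption 1 cannot be omitted from Theorem 2 or Corollary 3.

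(ii) If $G$ consists of $k$ disjoint edges, then $\mathcal S(Z)$ has exactly $2^k$ minimal elements under inclusion.

**Remark 3.** We return to the bounds of Zou et al. (2011). Under Assumption 1, Corollary 3 gives a hidden chain that satisfies $\beta(k)\le\mu\alpha^k$ for every $\alpha>\alpha(Z)$, with a suitable $\mu$. Their effective number of observations, which depends on $\alpha$ but not on $\mu$, can then be obtained from the hidden chain. For a single edge $uv$ in Theorem 3, every finite hidden chain requires $\alpha\ge\min(|\lambda_u|,|\lambda_v|)$, although the data are one-dependent. Our proof of Theorem 2 gives no bound on $\mu$ or on the number of hidden states.

## 5. Conclusions

We have studied which eigenvalues of a finite hidden chain are dictated by the observed process. Under Assumption 1, the hidden spectra are exactly the admissible multisets that contain the visible spectrum. For finite primitive Markov chains the same holds, with one further condition on vanishing traces. In general the visible spectrum does not determine the answer: even for one-dependent processes, the hidden spectra can encode the vertex covers of an arbitrary finite bipartite graph.

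Two problems remain open. The first is to describe $\mathcal S(Z)$ for every hidden Markov model, and in particular to decide whether finitely many alternatives of the form $\Lambda\supset\Lambda_j$, together with conditions on traces, always suffice. The second is to estimate the number of hidden states needed in Theorem 2.
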